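\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ei}{\epsilon_{\mathrm{i}}^*}
\newcommand{\emi}{\epsilon_{\mathrm{m}}^*}

\begin{document}
\title{Two Sharp Thresholds for the Consistency of\\ Identifiability and Mutual-Information Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Ying and Zhang showed that one mechanism optimizes both identifiability and mutual-information privacy when the allowed Hamming distortion is below a threshold that depends on the prior. We determine how much of this consistency survives at arbitrary distortion, for databases of $n$ rows over a finite domain with a full-support prior. Suppose that the identifiability level may be $a$ times its optimum, and ask by what factor the mutual information must then exceed its own optimum, in the worst case over priors and distortions. The factor is $1$ if and only if $a\ge3$, and it is bounded independently of $n$ if and only if $a>2$. For $2<a<3$ it lies between $\frac{(a-1)^2}{4(a-2)}$ and $\frac{2(a-1)}{a-2}$. For fixed $1<a<2$ it is $\Theta(\log n)$, provided that the domain is fixed and the optimal identifiability level stays in a fixed compact interval of positive numbers. For $a=1$ it is unbounded already with three rows. The lower bounds hold for every domain size. For $a>1$ they use an i.i.d.\ prior conditioned on a single noisy statistic.
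\end{abstract}

\section{Introduction}
A curator who publishes a synthetic database has to decide what it means for the release to be private. Identifiability asks that no output make one database much more likely than a neighboring one. Mutual-information privacy asks that the output carry little information about the database on average. The two requirements are of different kinds, and a curator may well be held to both. Wang, Ying and Zhang~\cite{WYZ} found that they need not compete: at small enough distortion, one mechanism is optimal for both. Their theorem covers only the distortions at which the prior can be written exactly as an output distribution followed by independent symmetric noise. It leaves open whether the two notions remain compatible at other distortions, even approximately.

We answer this question in the setting of~\cite{WYZ}.
\begin{itemize}
\item The database $X$ has $n$ rows from a domain of size $m\ge2$. Its prior has full support and may correlate the rows arbitrarily. The release $Y$ is a database of the same form, and its expected Hamming distance from $X$ must be at most $D$.
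\item Let $\ei(D)$ and $\emi(D)$ be the best identifiability level and the least mutual information, each optimized separately. For $a\ge1$, the \emph{price} $\rho(a)$ is the least mutual information of a mechanism with identifiability level at most $a\ei(D)$, divided by $\emi(D)$. In these terms, \cite{WYZ} shows that $\rho(1)=1$ at small distortion.
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|l}
factor $a$ & worst-case price $\rho(a)$\\ \hline
$a=1$ & unbounded for $n=3$\\
$1<a<2$ & $\Theta(\log n)$\\
$a=2$ & unbounded as $n\to\infty$, and $O(\log n)$\\
$2<a<3$ & between $\frac{(a-1)^2}{4(a-2)}>1$ and $\frac{2(a-1)}{a-2}$\\
$a\ge3$ & $1$
\end{tabular}
\caption{The worst case over priors and distortions, for any fixed $m\ge2$. In the two rows with $\log n$, the factor $a$ is fixed and $\ei(D)$ is confined to a fixed interval $[\epsilon_0,\epsilon_1]$ with $0<\epsilon_0<\epsilon_1<\infty$.}
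\label{tab}
\end{table}

Table~\ref{tab} summarizes our results, which have two parts.
\begin{itemize}
\item[(i)] Approximate consistency holds for every prior and every nontrivial distortion (Theorem~\ref{thm:upper}). A mechanism of least mutual information is always within a factor $3$ of the best identifiability level. Any factor above $2$ can be reached at a bounded price. Any factor above $1$ can be reached at a price $O(\log n)$, with a constant depending on $m$, $a$ and $\ei(D)$.

\item[(ii)] Neither the threshold $3$, nor the threshold $2$, nor the logarithm for $a<2$ can be improved (Theorem~\ref{thm:lower}). This is the main contribution. The lower bounds apply to all mechanisms and can be realized near any prescribed positive identifiability level. For $2\le a<3$, they hold on instances whose optimal leakage is linear in $n$.
\end{itemize}

The priors behind (ii) for $a>1$ are at most $O(n)$ times an i.i.d.\ distribution. They describe an adversary who starts from an i.i.d.\ model and has already seen a noisy version of one statistic, which is essentially a count. In our examples this knowledge has no first-order effect on the optimal mutual information, yet it rules out the mechanisms that come close to that optimum.

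\subsection{Related Work}
The closest work is~\cite{WYZ}, from which we take the model and the lower bound~\eqref{eq:wyz} below. In the range of distortions covered there, the Shannon lower bound on the rate--distortion function is tight. Such ranges were studied for sources with memory by Gray~\cite{Gray}. Mir~\cite{Mir} observed that a rate--distortion optimal channel is an exponential mechanism~\cite{MT} and is therefore differentially private~\cite{DMNS}. Our upper bound $3$ follows quickly from her observation and the classical optimality conditions; what takes work is showing that it is sharp.

Kalantari, Sankar and Sarwate~\cite{KSS} studied optimal local differential privacy under Hamming distortion for sets of sources, and compared it with the optimal mutual information. Zhong and Bu~\cite{ZB} bounded the privacy--distortion functions of seven privacy notions. Cuff and Yu~\cite{CY} related differential privacy to a conditional mutual information. These papers compare separately optimized values or prove implications between definitions. We know of no earlier determination of how closely one mechanism can approach the optima of both identifiability and mutual information outside the range of~\cite{WYZ}.

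That previously released statistics create correlations which affect privacy was emphasized by Kifer and Machanavajjhala~\cite{KM}. See~\cite{GK,SOS} for quantitative work on correlated databases. Two of our tools are borrowed. Lemma~\ref{lem:rr} bounds mutual information through group privacy, in the spirit of~\cite{MMP}. Lemma~\ref{lem:ratio} removes dependence by conditioning and the chain rule, as in correlation rounding~\cite{RT}.

\section{Model}
Let $\cD=\{0,\dots,m-1\}$ with $m\ge2$, and let $X\in\cD^n$ have a pmf $p_X$ with full support. We write $d$ for the Hamming distance, $|x|$ for the number of nonzero rows of $x$, and $x\sim x'$ when $d(x,x')=1$. A mechanism is a conditional pmf $p_{Y|X}$. The released output lies in $\cD^n$, although intermediate outputs may lie in any finite set. Logarithms are natural. We write $\KL$ for relative entropy and $\kl(r\|r')$ for the relative entropy of two Bernoulli distributions.

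\subsection{Notions of Privacy}
\begin{definition}[Identifiability~\cite{WYZ}]
A mechanism, or its output $Y$, is \emph{$\epsilon$-identifiable} if
\[
p_{X,Y}(x,y)\le e^{\epsilon}p_{X,Y}(x',y)\qquad\text{for all $x\sim x'$ and all $y$.}
\]
Equivalently, every posterior $p_{X|Y}(\cdot|y)$ changes by a factor of at most $e^\epsilon$ between neighbors. A smaller $\epsilon$ means more privacy.
\end{definition}

\begin{definition}[Differential Privacy~\cite{DMNS}]
A mechanism is \emph{$\sigma$-differentially private} ($\sigma$-DP) if $p_{Y|X}(y|x)\le e^\sigma p_{Y|X}(y|x')$ for all $x\sim x'$ and all $y$.
\end{definition}

The mutual-information privacy level of a mechanism is $I(X;Y)$, which is convex in $p_{Y|X}$. Let
\[
\epsilon_X=\max_{x\sim x'}\ln\frac{p_X(x)}{p_X(x')}.
\]
Two facts follow directly from the definitions.
\begin{itemize}
\item[(F1)] The identifiability constraints are linear and homogeneous in $p_{X,Y}$. They are preserved by mixing mechanisms, by post-processing, and by summing out rows of $X$.
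\item[(F2)] Suppose that $T$ is $\epsilon$-identifiable and that, for each value of $T$, the output $Y$ is drawn from $X$ by a $\sigma$-DP mechanism. Then $(T,Y)$ is $(\epsilon+\sigma)$-identifiable. In particular, every $\sigma$-DP mechanism is $(\epsilon_X+\sigma)$-identifiable.
\end{itemize}

\subsection{Distortion}
The distortion of a mechanism is $\E[d(X,Y)]$. For $t\ge0$, define a pmf $\pi_t$ on $\cD$ and numbers $\delta_t$ and $h(t)$ by
\[
\pi_t(b)=\frac{e^{t\one\{b=0\}}}{e^t+m-1},\qquad \delta_t=1-\pi_t(0),\qquad h(t)=n\delta_t.
\]
\emph{Randomized response} with parameter $t$ adds to each row, modulo $m$, independent noise with law $\pi_t$. It is $t$-DP and has distortion $h(t)$.

A constant output achieves the distortion $D_{\max}=\min_y\E[d(X,y)]\le h(0)$. An \emph{instance} is a pair $(p_X,D)$ with $0<D<D_{\max}$.

\subsection{Privacy--Distortion Functions and the Price}
Among mechanisms of distortion at most $D$, let $\ei(D)$ be the least identifiability level and $\emi(D)$ the least mutual information. On an instance, both minima are attained, finite and positive. Wang, Ying and Zhang~\cite[Lemmas 2 and 3]{WYZ} proved that
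\begin{equation}\label{eq:wyz}
\ei(D)\ge\max\{h^{-1}(D),\epsilon_X\}.
\end{equation}

\begin{definition}[Price]
For an instance and $a\ge1$, let
\[
\rho(a)=\frac{\min\{I(X;Y):\ \E[d(X,Y)]\le D,\ Y\text{ is $a\ei(D)$-identifiable}\}}{\emi(D)}.
\]
For fixed $m$, let $\rho^*(a)$ be the supremum of $\rho(a)$ over all $n$ and all instances.
\end{definition}

Let $\widetilde\epsilon_X$ be the least $t$ for which $p_X$ is the output law of randomized response with parameter $t$ on some input law. The consistency theorem~\cite[Theorem 2]{WYZ} says that $\rho(1)=1$ when $D\le h(\widetilde\epsilon_X)$.

\section{Identifiability versus Mutual-Information Privacy: Upper Bounds}
In this section we bound the price without any restriction of the form $D\le h(\widetilde\epsilon_X)$.

\begin{theorem}\label{thm:upper}
The following hold on every instance.
\begin{itemize}
\item[(i)] Every mechanism that attains $\emi(D)$ is $3\ei(D)$-identifiable. Hence $\rho(a)=1$ for $a\ge3$.
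\item[(ii)] For $a>2$, we have $\rho(a)\le 2(a-1)/(a-2)$.
\item[(iii)] For $a>1$, we have $\rho(a)\le C\ln(mn)$, where $C$ depends only on $m$, $a$ and $\ei(D)$, and is continuous in $\ei(D)\in(0,\infty)$.
\end{itemize}
\end{theorem}

The proof rests on three lemmas, which are stated and proved in the appendix.

\begin{proof}
Write $\epsilon=\ei(D)$. For $s>0$, let $U$ be the output of a mechanism that minimizes $I(X;Y)+s\E[d(X,Y)]$. Let $I_s$ be its mutual information and $D_s$ its distortion, and put $G=D_s-D$.
\begin{itemize}
\item By Lemma~\ref{lem:rd}(b), every mechanism that attains $\emi(D)$ is $2h^{-1}(D)$-DP. Part (i) follows from (F2) and~\eqref{eq:wyz}.
\item Take $s=(a-1)\epsilon/2$ for (ii) and $s=(a-1)\epsilon/3$ for (iii). If some mechanism attaining $\emi(D)$ is $2s$-DP, then $\rho(a)=1$. Otherwise, Lemma~\ref{lem:rd}(c) gives
\begin{equation}\label{eq:tangent}
G>0\qquad\text{and}\qquad \emi(D)\ge I_s+sG.
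\end{equation}
It remains to lower the distortion of $U$ by $G$, at an information cost proportional to $G$.
\item For $a>2$, Lemma~\ref{lem:rr} does this by mixing $U$ with randomized response. The cost is at most $\frac{2(a-1)}{a-2}sG$, and comparison with~\eqref{eq:tangent} gives (ii).
\item For $a>1$, Lemma~\ref{lem:sparse} does this by correcting $O(G)$ rows of $U$ on average, with the help of an identifiability-optimal mechanism. The cost is at most $C'G\ln(mn)$, so $\rho(a)\le\max\{1,C'\ln(mn)/s\}$. This gives (iii).\qedhere
\end{itemize}
\end{proof}

\section{Identifiability versus Mutual-Information Privacy: Lower Bounds}\label{sec:lower}
In this section we construct priors that match Theorem~\ref{thm:upper}. Put $r_t=e^t/(1+e^t)$. For $0<\beta\le\alpha$, define
\begin{equation}\label{eq:Lambda}
\Lambda_\alpha(\beta)=\frac{\kl(r_\beta\|r_{-\alpha})}{2r_\beta-1}
=\alpha+\frac{\kl(r_\beta\|r_\alpha)}{2r_\beta-1},
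\end{equation}
and let $\Lambda_\alpha(0)=+\infty$, which is the limit as $\beta\downarrow0$. Note that $\Lambda_\alpha(\alpha)=\alpha$ and that $\Lambda_\alpha(\beta)>\alpha$ for $\beta<\alpha$.

\begin{theorem}\label{thm:lower}
Fix $m\ge2$, $\alpha>0$ and $\xi>0$. Each statement below holds with instances that satisfy $\alpha\le\ei(D)\le\alpha+\xi$.
\begin{itemize}
\item[(i)] Let $2\le a<3$ and $\rho_0<\Lambda_\alpha((a-2)\alpha)/\alpha$. There is $c>0$ such that, for all large $n$, some instance has $\rho(a)\ge\rho_0$ and $\emi(D)\ge cn$.
\item[(ii)] Let $1<a<2$. There is $c>0$ such that, for all large $n$, some instance has $\rho(a)\ge c\ln n$.
\item[(iii)] There is a prior on $\cD^3$ for which $\rho(1)$ is unbounded as $D$ varies.
\end{itemize}
\end{theorem}

As $\alpha\to0$, we have $\kl(r_{(a-2)\alpha}\|r_{-\alpha})\sim(a-1)^2\alpha^2/8$ and $2r_{(a-2)\alpha}-1\sim(a-2)\alpha/2$ for $2<a<3$. The two theorems therefore give the following.

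\begin{corollary}
For every $m\ge2$, we have $\rho^*(a)=\infty$ for $1\le a\le2$, and $\rho^*(a)=1$ for $a\ge3$. For $2<a<3$,
\[
1+\frac{(3-a)^2}{4(a-2)}=\frac{(a-1)^2}{4(a-2)}\le\rho^*(a)\le\frac{2(a-1)}{a-2}.
\]
\end{corollary}

We now describe the instances for parts (i) and (ii). Fix a small $\eta\in(0,\alpha)$, let $\ell=\lceil2\alpha/\eta\rceil$, and let $k$ be a large integer. Split the rows into $N=\lfloor n/(k+1)\rfloor$ blocks $x^{(1)},\dots,x^{(N)}$ of $k+1$ rows each, with at most $k$ rows left over. Write a block as $w=(u,z)$, where $u\in\cD^k$ consists of the \emph{selector} rows and $z\in\cD$ is the \emph{payload} row. Define
\[
k_0=\Bigl\lceil\frac{\delta_\alpha+\delta_{\alpha+\eta}}{2}\,k\Bigr\rceil,\qquad
\phi(u)=\min\Bigl\{1,\max\Bigl\{0,\frac{|u|-k_0}{\ell}\Bigr\}\Bigr\},\qquad
F(u,z)=|u|+\phi(u)\one\{z\ne0\}.
\]
Thus $F$ counts the nonzero rows of a block, except that it discounts the payload on the set
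\[
\cR=\{(u,z):\phi(u)<1\}.
\]
This set is rare under the i.i.d.\ prior $\bar p=\pi_\alpha^{\otimes n}$.

Let $\Phi_0$ be a most likely value of $\sum_jF(X^{(j)})$ under $\bar p$, and let $S(x)=\sum_jF(x^{(j)})-\Phi_0$. The instance is
\begin{equation}\label{eq:prior}
p_X(x)\propto\bar p(x)\exp\bigl(\min\{2\alpha S(x),-\eta S(x)\}\bigr),\qquad
D=h(\alpha)-\gamma N,\qquad \gamma=e^{-2\eta k}.
\end{equation}
This prior is the posterior of $\bar p$ after $\sum_jF(X^{(j)})$ has been published with asymmetric two-sided geometric noise and the value $\Phi_0$ has been observed. The all-zero output has distortion about $h(\alpha)$, so a mechanism has to save about $\gamma$ errors per block.

The full proof is in the appendix. Its steps are as follows.
\begin{itemize}
\item Lemma~\ref{lem:optima} bounds the two separate optima. Treating all rows alike saves the required errors at about $\alpha$ nats each, so $\emi(D)\le(\alpha+o(1))\gamma N$. A different mechanism, which reports only on payloads and favors rare blocks, shows that $\ei(D)\le\alpha+4\eta$.
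\item The left tail of $S$ decays at rate at least $2\alpha$. Lemma~\ref{lem:ratio} shows that almost every posterior inherits a slope of nearly $2\alpha$ somewhere, and that this slope is charged to every row that $S$ counts. For such a row, an $\epsilon$-identifiable mechanism can raise the log-odds of a nonzero symbol against $0$ only to about $\epsilon-2\alpha$.
\item The cheapest way to save an error is to raise these log-odds to $\alpha$, which needs $\epsilon\ge3\alpha$. To save anything at all they must be positive, which needs $\epsilon>2\alpha$. The only alternative is to use payloads of rare blocks, and pointing out such a block costs $\Omega(k)$ nats. Lemma~\ref{lem:leak} turns this into a lower bound on $I(X;Y)$.
\item All error terms are negligible once $N\ge e^{Ak}$ for a constant $A$, so $k$ can be of order $\ln n$.
\end{itemize}

\section{Conclusions}
Under Hamming distortion, the exact consistency found in~\cite{WYZ} does not extend to all distortions, but an approximate form does. In the worst case over priors, optimal mutual information costs a factor of exactly $3$ in identifiability. Mutual information within a constant factor of optimal can be combined with any factor above $2$, and with no factor of $2$ or less. Strictly between $1$ and $2$ the price is logarithmic in the number of rows, for a fixed domain and identifiability levels in a fixed compact range.

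Two quantitative questions remain. Our bounds on $\rho^*(a)$ for $2<a<3$ differ by a factor of less than $8$, and we do not know the exact value. At $a=2$ we have shown that the price is unbounded and, for a fixed level, $O(\log n)$, but we have not determined its rate of growth.

\appendix
\section{Proofs}

\subsection{Lemmas for Theorem~\ref{thm:upper}}
We keep the notation $U$, $I_s$, $D_s$, $G=D_s-D$ and $\epsilon=\ei(D)$ from the proof of Theorem~\ref{thm:upper}.

\begin{lemma}\label{lem:rd}
\begin{itemize}
\item[(a)] For $s>0$, every minimizer of $I(X;Y)+s\E[d(X,Y)]$ is $2s$-DP and has distortion at most $h(s)$.
\item[(b)] Every mechanism that attains $\emi(D)$ is $2h^{-1}(D)$-DP.
\item[(c)] For $s>0$, either some mechanism attaining $\emi(D)$ is $2s$-DP, or \eqref{eq:tangent} holds.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $q$ be the output pmf of a minimizer, and let $Z(x)=\sum_yq(y)e^{-sd(x,y)}$. The optimality conditions of rate--distortion theory~\cite[Section 10.7]{CT} state that
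\[
p_{Y|X}(y|x)=\frac{q(y)e^{-sd(x,y)}}{Z(x)},\qquad
\sum_x\frac{p_X(x)e^{-sd(x,y')}}{Z(x)}\le1\quad\text{for all }y'.
\]
The numerator and the denominator in the first formula each change by a factor of at most $e^s$ between neighbors. So the mechanism is $2s$-DP.

Fix $y$ with $q(y)>0$, a row $i$, and a symbol $b\ne y_i$. Let $\mu$ be the law of $X_i$ given $Y=y$, and let $y'$ be $y$ with row $i$ replaced by $b$. Since $p_{X|Y}(x|y)=p_X(x)e^{-sd(x,y)}/Z(x)$, the second condition reads
\[
1+(e^s-1)\mu(b)-(1-e^{-s})\mu(y_i)\le1.
\]
Hence $\mu(b)\le e^{-s}\mu(y_i)$. Summing over $b\neq y_i$ gives $1-\mu(y_i)\le\delta_s$, so the distortion is at most $h(s)$.

(b) The function $\emi$ is convex and strictly decreasing on $[0,D_{\max}]$. Let $-\lambda<0$ be a subgradient at $D$. A mechanism attaining $\emi(D)$ has distortion exactly $D$ and minimizes $I(X;Y)+\lambda\E[d(X,Y)]$. By (a), it is $2\lambda$-DP and $\lambda\le h^{-1}(D)$.

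(c) The optimality of $U$ gives $\emi(D)\ge I_s+sG$, so we are done if $G>0$. If $G=0$, then $U$ itself attains $\emi(D)$. With $\lambda$ as in (b), we also have $\emi(D)\le I_s+\lambda G$. So $G<0$ forces $\lambda\le s$, and then every mechanism attaining $\emi(D)$ is $2s$-DP.
\end{proof}

\begin{lemma}\label{lem:rr}
Let $a>2$ and $s=(a-1)\epsilon/2$, and suppose that $G>0$. Some $a\epsilon$-identifiable mechanism has distortion $D$ and mutual information at most $I_s+\frac{2(a-1)}{a-2}sG$.
\end{lemma}
\begin{proof}
Let $\sigma=2s>\epsilon$. Let $Q$ be randomized response with parameter $\sigma$, and let $Y'$ be its output, drawn independently of $U$ given $X$. Then $I(X;Y')\le I_s+I(X;Y'|U)$. Replacing the conditional law of $Y'$ given $U$ by $Q(\cdot|U)$ gives
\[
I(X;Y'|U)\le\E\bigl[\KL(Q(\cdot|X)\,\|\,Q(\cdot|U))\bigr]=\frac{\sigma(e^\sigma-1)}{e^\sigma+m-1}\,D_s.
\]
By~\eqref{eq:wyz}, $h(\sigma)<h(\epsilon)\le D<D_s$. Release $Y'$ with probability $G/(D_s-h(\sigma))$, and $U$ otherwise. This mechanism has distortion $D$. It is $\sigma$-DP, and hence $a\epsilon$-identifiable by (F2) and~\eqref{eq:wyz}. Moreover,
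\[
\frac{D_s}{D_s-h(\sigma)}\le\frac{h(\epsilon)}{h(\epsilon)-h(\sigma)}=\frac{e^\sigma+m-1}{e^\sigma-e^\epsilon}.
\]
By convexity, its mutual information is therefore at most
\[
I_s+\sigma G\,\frac{e^\sigma-1}{e^\sigma-e^\epsilon}\le I_s+\sigma G\,\frac{\sigma}{\sigma-\epsilon}=I_s+\frac{2(a-1)}{a-2}\,sG.
\]
The inequality holds because the exponential function is convex.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $a>1$ and $s=(a-1)\epsilon/3$, and suppose that $G>0$. Put
\[
\tau=\frac{\tanh(s/2)}{m},\qquad t=\frac{1-e^{-s}}{me^{a\epsilon}},\qquad G_0=t(e^s-1).
\]
Some $a\epsilon$-identifiable mechanism has distortion $D$ and mutual information at most
\[
I_s+G\Bigl(\frac1{G_0}+\frac{\ln(mn)}{\tau}\Bigr).
\]
\end{lemma}
\begin{proof}
\emph{Case 1: $G>G_0$.} Let $Y^\circ$ be the output of a mechanism attaining $\ei(D)$, drawn independently of $U$ given $X$. By (F2), $T=(Y^\circ,U)$ is $(\epsilon+2s)$-identifiable. For each row $i$, let $b_i$ be a most likely value of $X_i$ given $T$. Put
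\[
\mu_i^+=\Pr\{X_i=b_i\mid T\}\ge1/m,\qquad \mu_i^-=\Pr\{X_i=U_i\mid T\}.
\]
Since $b_i$ is at least as good a guess as $Y_i^\circ$, we have $\sum_i\E[\mu_i^+-\mu_i^-]\ge G$.

Form $Y'$ from $U$ by treating the rows with $b_i\ne U_i$ independently, as follows. If $\mu_i^+\ge e^s\mu_i^-$, replace $U_i$ by $b_i$. Otherwise, replace it with probability $e^s/(1+e^s)$ when $X_i=b_i$, and with probability $1/(1+e^s)$ when $X_i\ne b_i$. Given $T$, this step is $s$-DP. So $(T,Y')$ is $a\epsilon$-identifiable.

Given $T$, the error probability of such a row decreases in the two cases by
\[
\mu_i^+-\mu_i^-\qquad\text{and}\qquad\frac{e^s\mu_i^+-\mu_i^-}{1+e^s},
\]
respectively. In both cases the decrease is at least $\mu_i^+-\mu_i^-$, and it is also at least $\tanh(s/2)\mu_i^+\ge\tau$. Hence the total decrease $G'$ in distortion satisfies $G'\ge G$ and $\E[d(U,Y')]\le G'/\tau$.

Release $Y=Y'$ with probability $G/G'$, and $Y=U$ otherwise. Then $Y$ is $a\epsilon$-identifiable, has distortion $D$, and satisfies $\E[d(U,Y)]\le G/\tau$. Bound $H(Y|U)$ by the cross-entropy against the pmf proportional to $(mn)^{-d(U,\cdot)}$. This gives
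\[
I(X;Y)-I_s\le H(Y|U)\le\frac G\tau\ln(mn)+n\ln\Bigl(1+\frac{m-1}{mn}\Bigr)\le\frac G\tau\ln(mn)+\frac G{G_0}.
\]

\emph{Case 2: $G\le G_0$.} Let $\mu$ be the posterior of $X$ given $U$. Its ratios between neighbors are at most $e^{\epsilon+2s}$, so $\mu(x_1|x_2,\dots,x_n)\ge e^{-\epsilon-2s}/m$. Let $b=U_1+1\bmod m$. On input $x$, replace $U_1$ by $b$ with probability
\[
f(x)=\frac{t\,e^{s\one\{x_1=b\}}}{\mu(x_1|x_2,\dots,x_n)}\le1-e^{-s},
\]
and call the result $Y'$. The function $\mu(x)f(x)=te^{s\one\{x_1=b\}}\mu(x_2,\dots,x_n)$ has ratios at most $e^{\epsilon+2s}$ between neighbors. The function $\mu(x)(1-f(x))$ has ratios at most $e^{\epsilon+3s}$. So $Y'$ is $a\epsilon$-identifiable.

The distortion of $Y'$ is $D_s-t(e^s-1)=D_s-G_0$, and $I(X;Y')\le I_s+\ln2$. Release $Y'$ with probability $G/G_0$, and $U$ otherwise. The distortion is then $D$, and by convexity the mutual information is at most $I_s+G/G_0$.
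\end{proof}

\subsection{Lemmas for Theorem~\ref{thm:lower}}
We begin with a single row. Part (a) is the mechanism $\mathcal E_i$ of~\cite{WYZ} for the prior $\pi_\alpha$.

\begin{lemma}\label{lem:row}
\begin{itemize}
\item[(a)] For $\lambda>\alpha$, there is a channel $W_\lambda$ on $\cD$ which, on input law $\pi_\alpha$, is $\lambda$-identifiable, has error probability $\delta_\lambda$, and has mutual information at most $\lambda(\delta_\alpha-\delta_\lambda)$.
\item[(b)] For $0<\beta\le\alpha$, there is $C_\beta\ge0$, with $C_\alpha=0$, such that every pmf $\mu$ on $\cD$ and every $b\ne0$ satisfy
\[
\Lambda_\alpha(\beta)\bigl(\mu(b)-\mu(0)\bigr)\le\KL(\mu\|\pi_\alpha)+C_\beta\bigl(\mu(b)-e^\beta\mu(0)\bigr).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) The pmf $\pi_t$ is a mixture of the point mass at $0$, with weight $\omega_t=(e^t-1)/(e^t+m-1)$, and the uniform pmf. Let $q$ be the mixture of the same two pmfs with weight $\omega_\alpha/\omega_\lambda<1$. Draw $Y\sim q$, and obtain $X$ by adding independent noise of law $\pi_\lambda$ modulo $m$. Then $X\sim\pi_\alpha$, and we take $W_\lambda=p_{Y|X}$. The first two claims are immediate. Since $-\ln\pi_\lambda(b)=-\ln\pi_\lambda(0)+\lambda\one\{b\ne0\}$,
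\[
I(X;Y)=H(\pi_\alpha)-H(\pi_\lambda)\le-\sum_b(\pi_\alpha(b)-\pi_\lambda(b))\ln\pi_\lambda(b)=\lambda(\delta_\alpha-\delta_\lambda).
\]

(b) Write $r=r_\beta$ and $\Lambda=\Lambda_\alpha(\beta)$. Define $f$ on $\cD$ by $f(b)=\ln(r/r_{-\alpha})$, $f(0)=\ln((1-r)/r_\alpha)$, and $f=0$ elsewhere. Then $\sum_{b'}\pi_\alpha(b')e^{f(b')}=1$, so
\[
\KL(\mu\|\pi_\alpha)\ge\mu(b)f(b)+\mu(0)f(0).
\]
By definition, $\Lambda=(rf(b)+(1-r)f(0))/(2r-1)$. Put $C_\beta=(1-r)(f(b)+f(0))/(2r-1)$. Then $\Lambda-f(b)=C_\beta$ and $\Lambda+f(0)=e^\beta C_\beta$, and the inequality follows. Finally,
\[
f(b)+f(0)=\ln\frac{r(1-r)}{r_\alpha(1-r_\alpha)}
\]
is nonnegative for $0<\beta\le\alpha$ and vanishes at $\beta=\alpha$.
\end{proof}

\noindent\textbf{Conventions for the instance \eqref{eq:prior}.}
Constants depend only on $m$, $\alpha$, $a$ and $\eta$. We let $k\to\infty$ and allow any $n$ with $N\ge e^{Ak}$, where $A\ge1$. All $o(\cdot)$ terms are uniform in such $n$. Call a quantity \emph{negligible} if it is $O(kN^{-c})$ for a constant $c>0$ that does not depend on $A$. Only finitely many such constants occur below. We fix $A$ so that $cA\ge2\eta+1$ for all of them. Every negligible quantity is then $o(\gamma/k)$.

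The statistic $S$ takes at most $\ell n+1$ values, all in $\ell^{-1}\mathbb Z$, and $0$ is a most likely value under $\bar p$. The normalizing constant in~\eqref{eq:prior} is at least $\bar p\{S=0\}\ge1/(\ell n+1)$, and the exponential factor is at most $1$. With $L=\ln(\ell n+1)=O(\ln N)$, it follows that under $p_X$,
\begin{equation}\label{eq:basic}
p_X\le(\ell n+1)\bar p,\qquad \KL(p_X\|\bar p)\le L,\qquad H(S)\le L,\qquad \Pr\{S=t\}\le e^{\min\{2\alpha t,-\eta t\}}.
\end{equation}

Since $\bar p$ is a product measure, the relative entropies of the block marginals sum to at most $L$. Pinsker's inequality and Cauchy--Schwarz then show that any functions $f_j$ of one block with $|f_j|\le B$ satisfy
\begin{equation}\label{eq:avg}
\frac1N\Bigl|\sum_{j=1}^N\bigl(\E_{p_X}f_j(X^{(j)})-\E_{\bar p}f_j(X^{(j)})\bigr)\Bigr|\le B\sqrt{2L/N}.
\end{equation}
This is negligible when $B=O(k)$. The leftover rows have the same law under both priors.

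\begin{lemma}\label{lem:optima}
For large $k$, the pair \eqref{eq:prior} is an instance, and
\[
\alpha\le\ei(D)\le\alpha+4\eta,\qquad \emi(D)\le(\alpha+o(1))\gamma N.
\]
\end{lemma}
\begin{proof}
Under $\bar p$, every constant output has distortion at least $h(\alpha)$. By~\eqref{eq:avg}, $D_{\max}\ge h(\alpha)-o(\gamma N)>D$, and clearly $D>0$. The bound $\ei(D)\ge\alpha$ follows from~\eqref{eq:wyz}.

\emph{Mutual information.} Define $\lambda$ by $h(\lambda)=h(\alpha)-(1+1/k)\gamma N$, so that $\lambda=\alpha+o(1)$. Apply $W_\lambda$ to each row independently. By~\eqref{eq:avg}, the distortion under $p_X$ is $h(\lambda)+o(\gamma N/k)\le D$. With $q$ as in the proof of Lemma~\ref{lem:row}(a),
\[
I(X;Y)\le\sum_{i=1}^n\E\bigl[\KL(W_\lambda(\cdot|X_i)\,\|\,q)\bigr].
\]
Each relative entropy is at most $\ln(1/\pi_\alpha(1))$, because $W_\lambda(b|b')/q(b)\le1/\pi_\alpha(b')$. Under $\bar p$, the sum is at most $n\lambda(\delta_\alpha-\delta_\lambda)=\lambda(1+1/k)\gamma N$. Another use of~\eqref{eq:avg} gives the bound on $\emi(D)$.

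\emph{Identifiability.} Consider the mechanism that outputs $0$ in all selector and leftover rows. Independently for each block $(u,z)$, it outputs the payload $1$ with probability
\[
\psi(u,z)=t_0\exp\bigl(-\eta|u|+2\alpha(1-\phi(u))\one\{z\ne0\}\bigr),\qquad t_0=(1-e^{-\eta})e^{-2\alpha},
\]
and the payload $0$ otherwise. Note that $\psi\le1-e^{-\eta}$.

Replacing one nonzero symbol by another changes neither $p_X$ nor $\psi$. Changing a leftover row changes $\ln p_X$ by at most $\alpha$ and does not affect the mechanism. When a row of a block changes from $0$ to a nonzero symbol, the increments lie in the following sets, where we use $2\alpha/\ell\le\eta$:
\[
\begin{array}{c|cccc}
 & S & \ln p_X & \ln\psi & \ln(1-\psi)\\ \hline
\text{selector} & \{1,\,1+1/\ell\} & [-\alpha-2\eta,\ \alpha+\eta] & [-2\eta,\,-\eta] & [-\eta,\eta]\\
\text{payload} & \{\phi(u)\} & [-\alpha-\eta,\ -\alpha+2\alpha\phi(u)] & \{2\alpha(1-\phi(u))\} & [-\eta,\eta]
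\end{array}
\]
The increment of $\ln p_{X,Y}$ is that of $\ln p_X$ plus one of the last two entries. So the mechanism is $(\alpha+4\eta)$-identifiable.

Under $\bar p$, the expected number of errors that it saves in one block, relative to the all-zero output, is
\[
\E\bigl[\psi(u,z)(\one\{z=1\}-\one\{z=0\})\bigr]
=t_0\,\E\bigl[e^{-\eta|u|}\bigr]\,\frac{\E'[e^{2\alpha(1-\phi(u))}]-e^\alpha}{e^\alpha+m-1}.
\]
Here $\E'$ refers to the tilted law $u\sim\pi_{\alpha+\eta}^{\otimes k}$. Under this law $|u|/k\to\delta_{\alpha+\eta}$ in probability, so $\phi(u)=0$ with probability $1-o(1)$. The saving is therefore $\Omega(e^{-\eta k})$, which exceeds $2\gamma$ for large $k$. By~\eqref{eq:avg}, the distortion under $p_X$ is at most $D$.
\end{proof}

For an arbitrary mechanism, let $J$ be uniform on $\{1,\dots,N\}$ and independent of $(X,Y)$, and let
\[
V=(J,Y,X^{(1)},\dots,X^{(J-1)}).
\]
Let $\mu_V$ be the conditional law of the block $X^{(J)}$ given $V$, and let $\mu_{V,i}$ be its marginal on row $i$. Rows $1,\dots,k$ are the selectors and row $k+1$ is the payload.

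\begin{lemma}\label{lem:ratio}
Suppose that $Y$ is $\epsilon$-identifiable, where $\epsilon=a(\alpha+4\eta)$, and put $\beta=\epsilon-2\alpha+\eta$. There is a function $\theta(V)\ge0$ with $\E[\theta(V)]=O(N^{-c})$, for a constant $c>0$ independent of $A$, such that for all $b\ne0$,
\begin{align*}
\mu_{V,i}(b)&\le e^\beta\mu_{V,i}(0)+\theta(V),\qquad 1\le i\le k,\\
\mu_{V,k+1}(b)&\le e^\beta\mu_{V,k+1}(0)+\mu_V(\cR)+\theta(V).
\end{align*}
\end{lemma}
\begin{proof}
Let $g_V$ be the law of $S$ given $V$, and let $\nu_V$ be the joint law of $(X^{(J)},S)$ given $V$.

\emph{Step 1: the block and the statistic are almost independent.} By the chain rule and~\eqref{eq:basic},
\[
I(X^{(J)};S\mid V)=\frac1NI(X^{(1)},\dots,X^{(N)};S\mid Y)\le\frac LN.
\]
By Pinsker's inequality, $e_V=\|\nu_V-\mu_V\otimes g_V\|_1$ satisfies $\E[e_V]\le\sqrt{2L/N}$.

\emph{Step 2: the posterior of the statistic is usually steep somewhere.} Let $\zeta=N^{-1/4}$ and $\Delta\in\{1,1+1/\ell\}$. Say that $V$ is \emph{$\Delta$-flat} if
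\[
g_V(t+\Delta)\le e^{2\alpha-\eta}g_V(t)+\zeta\qquad\text{for all }t\in\ell^{-1}\mathbb Z.
\]
By averaging, $f(t)=\Pr\{S=t,\ V\text{ is $\Delta$-flat}\}$ satisfies the same inequality. It also satisfies the last bound in~\eqref{eq:basic}. Iterate the inequality $\kappa=\lfloor\ln(1/\zeta)/(2\alpha)\rfloor$ times. Since $\Delta\ge1$ and $\zeta\le e^{-2\alpha\kappa}$,
\[
f(t)\le e^{(2\alpha-\eta)\kappa}\bigl(f(t-\kappa\Delta)+\kappa\zeta\bigr)\le e^{-\eta\kappa}\bigl(e^{2\alpha t}+\kappa\bigr).
\]
We use this bound for $|t|\le\eta\kappa/(4\alpha)$, and the bound $f(t)\le e^{-\eta|t|}$ for all other $t$. Summing over $t$ gives
\[
\Pr\{V\text{ is $\Delta$-flat}\}=O\bigl(\kappa^2e^{-\eta\kappa/2}+e^{-\eta^2\kappa/(4\alpha)}\bigr)=O(N^{-c}),
\]
where $c>0$ depends only on $\alpha$ and $\eta$.

\emph{Step 3: the slope is charged to the row.} Suppose that $V$ is not $\Delta$-flat. Then some $t$ satisfies
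\[
g_V(t+\Delta)>\zeta\qquad\text{and}\qquad g_V(t)\le e^{-(2\alpha-\eta)}g_V(t+\Delta).
\]
Fix a row $i$ of the block and a symbol $b\ne0$. Let $\mathcal B$ be the set of blocks that have $0$ in row $i$ and for which changing this row to $b$ raises $F$ by exactly $\Delta$. Let $\mathcal B'$ be the set of changed blocks. Sum the identifiability constraint over all databases that agree with $V$, have block $J$ in $\mathcal B$, and have $S=t$. This gives
\[
\nu_V(\mathcal B'\times\{t+\Delta\})\le e^\epsilon\nu_V(\mathcal B\times\{t\}).
\]
Hence $\mu_V(\mathcal B')g_V(t+\Delta)\le e^\epsilon\mu_V(\mathcal B)g_V(t)+(1+e^\epsilon)e_V$, and so
\begin{equation}\label{eq:charge}
\mu_V(\mathcal B')\le e^\beta\mu_V(\mathcal B)+(1+e^\epsilon)e_V/\zeta.
\end{equation}

Now define
\[
\theta(V)=\one\{V\text{ is $\Delta$-flat for some }\Delta\}+2(1+e^\epsilon)e_V/\zeta.
\]
Steps 1 and 2 bound its expectation. If $V$ is flat for some $\Delta$, the claims are trivial. Otherwise, for a selector row, we add \eqref{eq:charge} over the two possible increments $\Delta$. For the payload row, the increment is $1$ outside $\cR$, and the blocks in $\cR$ contribute at most $\mu_V(\cR)$.
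\end{proof}

\begin{lemma}\label{lem:leak}
Let $\epsilon$ and $\beta$ be as in Lemma~\ref{lem:ratio}, and let $Y$ have distortion at most $D$.
\begin{itemize}
\item[(a)] We have $I(X;Y)\ge(\alpha-o(1))\gamma N$.
\item[(b)] If $Y$ is $\epsilon$-identifiable and $0<\beta<\alpha$, then $I(X;Y)\ge(\Lambda_\alpha(\beta)-o(1))\gamma N$.
\item[(c)] If $Y$ is $\epsilon$-identifiable and $\beta\le0$, then $I(X;Y)=\Omega(k\gamma N)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $y=Y^{(J)}$ be the output on block $J$, which is determined by $V$. Define
\[
\chi_i=\mu_{V,i}(y_i)-\mu_{V,i}(0),\qquad K_i=\KL(\mu_{V,i}\|\pi_\alpha),\qquad K=\KL(\mu_V\|\pi_\alpha^{\otimes(k+1)}).
\]
Then $\sum_iK_i\le K$. Up to the contribution of at most $k$ leftover rows, $N\E[\sum_i\chi_i]$ equals $\E|X|-\E[d(X,Y)]$. So \eqref{eq:avg} gives
\begin{equation}\label{eq:gain}
\E\Bigl[\sum_i\chi_i\Bigr]\ge(1-o(1))\gamma.
\end{equation}
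The chain rule for relative entropy and~\eqref{eq:basic} give
\begin{equation}\label{eq:cost}
N\E[K]\le\E\bigl[\KL(p_{X|Y}\|\bar p)\bigr]=I(X;Y)+\KL(p_X\|\bar p)\le I(X;Y)+o(\gamma N).
\end{equation}
Lemma~\ref{lem:row}(b), with parameter $\alpha$, yields $\alpha\sum_i\chi_i\le K$. This proves (a).

For (b) and (c), we first bound the contribution of rare blocks. By Hoeffding's inequality, $\cR$ has probability at most $e^{-c_1k}$ under $\pi_\alpha^{\otimes(k+1)}$, for a constant $c_1>0$ and all large $k$. Data processing gives $K\ge c_1k\,\mu_V(\cR)-\ln2$. If $\chi_{k+1}>0$, then $\|\mu_{V,k+1}-\pi_\alpha\|_1\ge\pi_\alpha(0)-\pi_\alpha(1)$, so $K\ge c_0:=(\pi_\alpha(0)-\pi_\alpha(1))^2/2$ by Pinsker's inequality. Consequently,
\begin{equation}\label{eq:rare}
\chi_{k+1}>0\quad\Longrightarrow\quad\mu_V(\cR)\le\frac{C_1K}k,\qquad\text{where }C_1=\frac{1+(\ln2)/c_0}{c_1}.
\end{equation}

(b) Rows with $\chi_i\le0$ satisfy $\Lambda_\alpha(\beta)\chi_i\le K_i$ trivially. In the other rows $y_i\ne0$, and we combine Lemma~\ref{lem:row}(b), Lemma~\ref{lem:ratio} and~\eqref{eq:rare}. Summing over the rows gives
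\[
\Lambda_\alpha(\beta)\sum_i\chi_i\le\Bigl(1+\frac{C_\beta C_1}k\Bigr)K+C_\beta(k+1)\theta(V).
\]
The last term has negligible expectation, so (b) follows from~\eqref{eq:gain} and~\eqref{eq:cost}.

(c) Since $e^\beta\le1$, Lemma~\ref{lem:ratio} and~\eqref{eq:rare} give
\[
\sum_i\chi_i\le\frac{C_1K}k+(k+1)\theta(V).
\]
By~\eqref{eq:gain}, $\E[K]\ge(1-o(1))k\gamma/C_1$, and (c) follows from~\eqref{eq:cost}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
For (i) and (ii), take $\eta<\min\{\alpha,\xi/4\}$. By Lemma~\ref{lem:optima}, $\ei(D)$ lies in the required interval, and every mechanism admitted in the definition of $\rho(a)$ is $a(\alpha+4\eta)$-identifiable. The corresponding parameter is
\[
\beta=(a-2)\alpha+(4a+1)\eta.
\]

\emph{Part (i).} Choose $\eta$ so small that $0<\beta<\alpha$ and $\Lambda_\alpha(\beta)/\alpha>\rho_0$. Lemmas~\ref{lem:optima} and~\ref{lem:leak}(b) give $\rho(a)\ge\Lambda_\alpha(\beta)/\alpha-o(1)$. Fix a large $k$. Then $\rho(a)\ge\rho_0$ for all $n$ with $N\ge e^{Ak}$. By Lemma~\ref{lem:leak}(a), we also have $\emi(D)\ge\alpha\gamma N/2$, which is linear in $n$ because $k$ is fixed.

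\emph{Part (ii).} Choose $\eta$ so small that $\beta\le0$, and take $k=\lfloor(\ln n)/(2A)\rfloor$. For large $n$ we have $N\ge\sqrt n\ge e^{Ak}$. Lemmas~\ref{lem:optima} and~\ref{lem:leak}(c) give $\rho(a)=\Omega(k)=\Omega(\ln n)$.

\emph{Part (iii).} Let
\[
p_X(x_1,x_2,x_3)\propto e^{-\alpha\one\{x_1=x_2\}}\pi_\alpha(x_3).
\]
Then $\epsilon_X=\alpha$, each of the first two rows is uniform, and $D_{\max}=2\delta_0+\delta_\alpha$. For small $s>0$, let $D(s)$ be the least distortion of an $(\alpha+s)$-identifiable mechanism. Then $\alpha\le\ei(D(s))\le\alpha+s$. Every mechanism admitted in the definition of $\rho(1)$ at distortion $D(s)$ attains this least distortion. Fix such a mechanism.

By (F1), the induced channels from $(X_1,X_2)$ to $(Y_1,Y_2)$ and from $X_3$ to $Y_3$ are both $(\alpha+s)$-identifiable. By~\eqref{eq:wyz} for one row, $\Pr\{Y_3\ne X_3\}\ge\delta_{\alpha+s}$. Equality must hold. Otherwise we could run the first induced channel alongside $W_{\alpha+s}$ on the independent third row, keeping the level $\alpha+s$ and lowering the distortion. Lemma~\ref{lem:row}(b) with $\beta=\alpha$ now gives
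\[
I(X;Y)\ge I(X_3;Y_3)\ge\alpha(\delta_\alpha-\delta_{\alpha+s})=\Omega(s).
\]

Let $M$ denote the induced channel on the first two rows. For $b\ne b'$, the pair $(b,b')$ is $e^\alpha$ times as likely as each of its neighbors $(b,b)$ and $(b',b')$. Identifiability therefore gives
\[
M(\cdot|b,b')\le e^sM(\cdot|b,b)\qquad\text{and}\qquad M(\cdot|b,b')\le e^sM(\cdot|b',b').
\]
In each case the two laws are within total variation distance $s$. Every pair is joined to $(0,0)$ by at most three such steps. Hence the distortion on the first two rows is at least $2\delta_0-6s$, and
\[
0<D_{\max}-D(s)=O(s).
\]

Finally, apply randomized response with parameter $t$ to the first row and output $0$ in the other two. This saves $\delta_0-\delta_t=\Theta(t)$ errors and leaks $\KL(\pi_t\|\pi_0)=O(t^2)$ nats as $t\to0$. So $\emi(D(s))=O(s^2)$, and $\rho(1)=\Omega(1/s)$ as $s\to0$. \qed

\end{document}
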